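# Sharing Supermodular Costs after Few Objections

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many objections an authority must hear before it can share a supermodular cost almost optimally. The authority proposes cost allocations, and each proposal is answered by a most dissatisfied coalition. Schulz and Uhan showed that one such objection determines the least core value within a factor of 2, and that polynomially many determine it exactly. We show that $k$ objections yield the least core value and an approximate least core allocation within a factor of $1+30/\sqrt k$, regardless of the number $n$ of agents. Our algorithm is deterministic, evaluates the cost function $O(n\sqrt k+k)$ times, and loses only a further factor of $\rho$ if the objections are $\rho$-approximate. For exact objections the rate is optimal: if $n$ is large and $k\le n^{1/30}$, no algorithm with fewer than $k$ objections and at most $\exp(n^{1/5})$ evaluations achieves the factor $1+1/(30\sqrt k)$. We also show that some $k$ coalitions always certify a $1-1/\sqrt k$ fraction of the least core value. The independence of $n$ relies on supermodularity. For costs that are minima of additive functions, under the same limit on evaluations, a fixed factor $1+\epsilon\le 7/6$ requires $\Omega(\epsilon^{-2}\log n)$ objections.

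## 1 Introduction

Suppose that an authority wants a group of agents to share a single congested facility. It has to divide the cost among them, and it has to set a fee for leaving that is high enough to keep every group of agents in place. It can work out what any particular group would pay on its own, but there are too many groups to examine them all. So it announces a division of the cost, waits for the most aggrieved group to object, and revises its proposal. How many rounds does this take? Since a proposal has one entry per agent, one might expect the answer to grow with the number of agents. For supermodular costs and any fixed accuracy, it does not.

We model this situation as a *cooperative game* $(N,v)$, where $N=\{1,\dots,n\}$ is the set of agents, $n\ge2$, and $v(S)$ is the cost to the coalition $S\subseteq N$, with $v(\emptyset)=0$. In a *supermodular cost cooperative game*, $v$ is nonnegative and the marginal cost $v(S\cup\{i\})-v(S)$ is nondecreasing in $S\subseteq N\setminus\{i\}$. For $x\in\mathbb R^N$ we write $x(S)=\sum_{i\in S}x_i$, and we call $x$ *efficient* if $x(N)=v(N)$. The *dissatisfaction* of $S$ is $e(x,S)=x(S)-v(S)$. The smallest adequate fee is the *least core value*

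$$
\text{[LC]}\qquad z^*=\min\{z:\ x(N)=v(N),\ \ e(x,S)\le z\ \text{ for all } S\ne\emptyset,N\},
$$

and the optimal allocations form the *least core* (Maschler et al. 1979). An allocation $x$ lies in the *$\alpha$-approximate least core* if $(x,\alpha z^*)$ is feasible in [LC].

For any $x\in\mathbb R^N$, let $D(x)=\max_{S\subseteq N}e(x,S)$. All cost games in this paper satisfy $\sum_i v(\{i\})\le v(N)$, so under an efficient allocation some singleton has nonnegative dissatisfaction. Therefore $z^*$ is the minimum of $D(x)$ over efficient $x$, and $z^*\ge0$. An algorithm may evaluate $v$ on sets of its choice, and it may call the following oracle.

**$\rho$-approximate objection oracle.** *Given an efficient allocation $x$, return a coalition $S$ with $e(x,S)\ge D(x)/\rho$.*

The oracle is *exact* if $\rho=1$. Schulz and Uhan (2009) based their approximation framework on this oracle, under the name of the $x$-maximum dissatisfaction problem, and used it in two ways. With a single call at a fixed allocation, they approximate $z^*$ within $2\rho$ (their Theorem 3.4). With the ellipsoid method, and a number of calls polynomial in $n$ and $\log v(N)$, they approximate it within $\rho$ (their Theorem 3.6). We study what lies between these extremes. To our knowledge, this question has not been considered before. For an exact oracle, large $n$, and at most $\exp(n^{1/5})$ evaluations, the best factor with $k$ calls turns out to be $1+\Theta(1/\sqrt k)$.

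The available methods all use a number of calls that grows with $n$. Cutting plane methods (Vaidya 1996) reduce it to roughly linear. Gemp et al. (2024) gave first-order methods with additive guarantees for the least core of general games, and Harris et al. (2026) studied the ellipsoid method and constraint generation when separation is expensive. Maggiorano et al. (2025) gave faster exact algorithms for convex games, the opposite of our setting. The best dependence on $n$ that we know how to obtain from existing tools is $O(\epsilon^{-2}\log n)$ calls for the factor $1+\epsilon$, by multiplicative weights. In Section 4 we show that this bound is optimal for a broader class of games, so the logarithm cannot be removed by a general-purpose method.

Our proofs borrow several ideas. Sampling an optimal dual solution is the method of Althöfer (1994) and Lipton and Young (1994), whose bounds also carry a logarithm. Our repair of the sample resembles the analysis of the correlation gap by Yan (2011). The floors of Section 3.2 come from the greedy allocation rule of Lehmann et al. (2006), and averaging over disjoint greedy solutions is familiar from submodular maximization (e.g. Feldman et al. 2023). Our update rule is the ML-Prod algorithm of Gaillard et al. (2014), which builds on Blum and Mansour (2007). We apply it to positive and negative parts separately, as in Kivinen and Warmuth (1997). The lower bounds combine the hidden sets of Feige et al. (2011) with the device of Nemirovski (1994) for revealing one hidden object per round. The main new ingredient is Lemma 3.6, together with its use at many scales at once.

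**Organization of this work.** In Section 2, we show that a few coalitions nearly determine the least core value. In Section 3, we prove the lower bounds and then give the algorithm that matches them. In Section 4, we show that the number of objections must grow with $n$ when costs are only minima of additive functions. In Section 5, we derive approximation algorithms with linearly many evaluations, and treat submodular profits.

## 2 A short certificate for the least core value

Let $B_v=\{y\in\mathbb R^N: y(N)=v(N),\ y(S)\ge v(S)\text{ for all }S\subseteq N\}$. If $v$ is supermodular, then for any ordering of the agents, the vector $y$ of successive marginal costs lies in $B_v$ and satisfies $y(S)=v(S)$ on every initial segment $S$ (Edmonds 1970; Shapley 1971). Throughout, $x^*$ is a least core allocation. Positive parts, maxima and minima of vectors are taken componentwise.

**Lemma 2.1.** *If $y\in B_v$, then $(x^*-y)^+(N)=(y-x^*)^+(N)\le z^*$ and $D(y)\le 2z^*$.*

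*Proof.* The two sums agree because $x^*$ and $y$ are efficient. For $P=\{i:x_i^*>y_i\}$, we have $x^*(P)-y(P)\le e(x^*,P)\le z^*$. Finally, $e(y,S)\le e(x^*,S)+(y-x^*)^+(N)\le2z^*$. □

The last assertion is Theorem 3.3 of Schulz and Uhan (2009). Their proof bounds $z^*$ from below using a coalition and its complement, and they show that this bound is exact for single-machine scheduling games. More generally, one can use $k$ coalitions that cover all agents equally often. The quality of the resulting bound does not depend on $n$.

**Theorem 2.2.** *Suppose $(N,v)$ is a supermodular cost cooperative game and $k\ge1$. There are coalitions $S_1,\dots,S_k$, not necessarily distinct, and an integer $m$, such that every agent belongs to exactly $m$ of the coalitions and*

$$
\Big(1-\frac1{\sqrt k}\Big)z^*\ \le\ \frac1k\Big(m\,v(N)-\sum_{j=1}^k v(S_j)\Big)\ \le\ z^*.
$$

*Proof.* For any such family, the middle expression is the average of the numbers $e(x^*,S_j)$. This gives the upper bound.

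By duality and complementary slackness in [LC], there is a random coalition $T\neq\emptyset,N$ that always satisfies $e(x^*,T)=z^*$ and contains every agent with the same probability $t\in(0,1)$. Let $B$ be binomial with parameters $k$ and $t$, and choose an integer $m$ with $\Pr[B>m]\le t\le\Pr[B\ge m]$.

Draw independent copies $T_1,\dots,T_k$ of $T$. If an agent lies in more than $m$ of them, remove it from the required number of these sets, chosen uniformly at random. If it lies in fewer than $m$, add it to the required number of the other sets, again uniformly. Call the resulting sets $S_1,\dots,S_k$.

Condition on $T_1$. Since the other samples are independent of $T_1$, the probability that an agent's membership in $T_1$ changes depends only on whether it is a member. By symmetry among the $k$ samples, the removal probability for members and the addition probability for nonmembers are

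$$
\alpha=\frac{\mathbb E(B-m)^+}{kt}\qquad\text{and}\qquad\beta=\frac{\mathbb E(m-B)^+}{k(1-t)}.
$$

Choose $y\in B_v$ with $y(T_1)=v(T_1)$. Then $(x^*-y)(T_1)=z^*$ and $(x^*-y)(N\setminus T_1)=-z^*$. Since $e(x^*,S_1)\ge(x^*-y)(S_1)$, it follows that

$$
\mathbb E[e(x^*,S_1)\mid T_1]\ge(1-\alpha-\beta)z^*.
$$

By the choice of $m$, there is a $\{0,1\}$-valued random variable $I$ with mean $t$ that equals 1 when $B>m$ and 0 when $B<m$. By the Cauchy–Schwarz inequality,

$$
kt(1-t)(\alpha+\beta)=\mathbb E[(I-t)(B-m)]=\operatorname{Cov}(I,B)\le t(1-t)\sqrt k .
$$

So $\alpha+\beta\le1/\sqrt k$. The same argument applies to each $S_j$, and therefore some outcome satisfies the lower bound. □

This proof starts from an optimal dual solution, so it does not tell the authority what to propose. We turn to that problem next.

## 3 Oracle complexity and approximation

### 3.1 Lower bounds

We say that a randomized algorithm *achieves the factor $\alpha$* on a class of games if it performs one of the following two tasks, with probability at least $2/3$ on every game in the class: output an allocation in the $\alpha$-approximate least core, or output a number in $[z^*,\alpha z^*]$. Our lower bounds rule out both tasks. They hold for the exact oracle that returns the lexicographically first maximizer other than $\emptyset$ and $N$.

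**Theorem 3.1.** *Let $n$ be sufficiently large and $1\le k\le n^{1/30}$. No algorithm that makes fewer than $k$ calls to the exact objection oracle and at most $\exp(n^{1/5})$ evaluations achieves the factor $1+1/(30\sqrt k)$ on supermodular cost cooperative games with $n$ agents.*

The proof rests on two lemmas. Set $\tau=n^{-1/16}$, and note that $k\tau=o(1/\sqrt k)$ uniformly for $k\le n^{1/30}$. The first lemma hides $k$ discounts in a known cost function.

**Lemma 3.2.** *Let $n$ be sufficiently large and $1\le k\le n^{1/30}$. Suppose $v_0:2^N\to\mathbb R$, $h_1,\dots,h_k:2^N\times2^N\to\mathbb R_{\ge0}$ and $Z\in\mathbb R$ satisfy the following conditions.*

- *(i) For each $S$ and $j$, a uniformly random $H\subseteq N$ has $h_j(S,H)>0$ with probability at most $\exp(-n^{1/4})$.*
- *(ii) If $j<l$ and $h_l(S,H)>0$, then $h_j(S,H)\ge h_l(S,H)+\tau^2$.*
- *(iii) Adding an agent to $H$ changes $h_j(S,H)$ by at most $n^{-3/4}$.*
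- *(iv) If $\big||H|-n/2\big|\le\tau n$, then $v_0(N)/2-v_0(H)+h_k(H,H)\ge Z$.*

*Draw $H_1,\dots,H_k\subseteq N$ independently and uniformly, and define*

$$
v(S)=v_0(S)-\max_{j\le k}h_j(S,H_j),\qquad v'(S)=\min\{v(S),\ v_0(S)-h_k(S,N\setminus H_k)\}.
$$

*Suppose that with probability $1-o(1)$, both games belong to a class $\mathcal C$ and the least core value of $v$ is less than $(Z-\tau^2)/\alpha$. Then no algorithm with fewer than $k$ exact oracle calls and at most $\exp(n^{1/5})$ evaluations achieves the factor $\alpha$ on $\mathcal C$.*

The proof is in Appendix A. The idea is that evaluations reveal no new hidden set, and each objection reveals at most the next one. The algorithm therefore never sees $H_k$.

The second lemma provides discounts that preserve supermodularity.

**Lemma 3.3.** *Let $n\ge50$. Suppose the sets $H_1,\dots,H_d\subseteq N$ have sizes between $0.45n$ and $0.55n$, and $|H_j\triangle H_l|\ge0.45n$ for $j\ne l$. For $\theta_1,\dots,\theta_d\in[0,1/5]$, define*

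$$
v(S)=\Big(\frac{|S|}n\Big)^2-\max_{j}\bigg(\Big(\theta_j-\frac{|S\triangle H_j|}{n}\Big)^{+}\bigg)^2 .
$$

- *(a) $(N,v)$ is a supermodular cost cooperative game with $v(N)=1$.*
- *(b) Let $J\subseteq\{1,\dots,d\}$, $\gamma\in[0,1]$ and $\delta\ge0$. Suppose $\xi\in[-1,1]^N$ satisfies $|\xi(N)|\le\delta n$, and $\xi(H_j)\ge(\gamma/2-\delta)n$ for all $j\in J$. Then there is an efficient $x$ such that $e(x,S)\le0.29-\gamma/50+\delta$ for every $S$ with $|S\triangle H_j|\ge n/5$ for all $j\notin J$.*

*Proof.* (a) The discount is at most $1/25$, and it vanishes unless $n/4<|S|<3n/4$. So $v\ge0$, $v(\emptyset)=0$ and $v(N)=1$.

Consider the four sets $S$, $S\cup\{i\}$, $S\cup\{i'\}$ and $S\cup\{i,i'\}$, for distinct $i,i'\notin S$. Since $2n/5+2<0.45n$, at most one index $j$ gives a positive discount on any of them. The function $t\mapsto((\theta_j-t)^+)^2$ has a 2-Lipschitz derivative, so the mixed second difference of the discount on these sets is at most $2/n^2$ in absolute value. The mixed second difference of $(|S|/n)^2$ equals $2/n^2$. Therefore $v$ is supermodular.

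(b) Let $x_i=1/n-(\xi_i-\xi(N)/n)/(25n)$. This allocation is efficient. If $h$ denotes the discount at $S$, then

$$
e(x,S)\le\frac14+\frac\delta{25}-\frac{\xi(S)}{25n}+h .
$$

If $h=0$, we use $-\xi(S)\le(n-\xi(N))/2\le(1+\delta)n/2$ to obtain $e(x,S)\le0.27+\delta$, which suffices. Otherwise, $t=|S\triangle H_j|/n<1/5$ for some $j\in J$. Then $h\le(1/5-t)^2\le1/25-t/5$ and $\xi(S)/n\ge\gamma/2-\delta-t$, and the claim follows. □

For independent uniform signs $X_1,\dots,X_k$ with sum $X$, let $\gamma_k=\mathbb E|X|/k$. By symmetry, $\mathbb E[X_j\operatorname{sign}X]=\gamma_k$. Hölder's inequality, with $\mathbb EX^2=k$ and $\mathbb EX^4\le3k^2$, gives $1/\sqrt{3k}\le\gamma_k\le1$. In particular,

$$
\frac{\gamma_k}{50}\ \ge\ \frac{0.29}{30\sqrt k}+\frac{0.001}{\sqrt k}. \tag{3.1}
$$

The *majority vector* of a family of sets has entry $1$, $0$ or $-1$ for agent $i$ according to whether $i$ lies in more than half, exactly half, or fewer than half of the sets.

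*Proof of Theorem 3.1.* We apply Lemma 3.2 with

$$
v_0(S)=\Big(\frac{|S|}n\Big)^2,\qquad h_j(S,H)=\bigg(\Big(\frac15-j\tau-\frac{|S\triangle H|}n\Big)^+\bigg)^2 .
$$

Condition (i) follows from Hoeffding's inequality, and (ii) from $(u+\tau)^2\ge u^2+\tau^2$ for $u\ge0$. One agent changes $h_j$ by at most $1/n$, which gives (iii). Condition (iv) holds with

$$
Z=\tfrac12-(\tfrac12+\tau)^2+(\tfrac15-k\tau)^2=0.29-O(k\tau).
$$

With probability $1-o(1)$, the sets $H_1,\dots,H_k,N\setminus H_k$ satisfy the assumptions of Lemma 3.3, so $v$ and $v'$ are supermodular cost cooperative games. Let $\xi$ be the majority vector of $H_1,\dots,H_k$. Then $\xi(N)$ and $\xi(H_j)$ are sums of $n$ independent terms in $[-1,1]$, with means $0$ and $\gamma_kn/2$. By Hoeffding's inequality, Lemma 3.3(b) applies to $v$ with probability $1-o(1)$, with $J=\{1,\dots,k\}$, $\gamma=\gamma_k$ and $\delta=\tau$.

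The least core value of $v$ is then at most $0.29-\gamma_k/50+\tau$. By (3.1) and $k\tau=o(1/\sqrt k)$, this number multiplied by $1+1/(30\sqrt k)$ is less than $Z-\tau^2$ for large $n$. □

The same games show that the error term in Theorem 2.2 has the right order, even if the coalitions may be given unequal weights.

**Theorem 3.4.** *For every $k\ge1$, there is a supermodular cost cooperative game in which any $k$ coalitions can all be given dissatisfaction less than $(1-1/(30\sqrt k))z^*$ by a single efficient allocation.*

*Proof.* Let $d$ be large and even. The agents are the subsets of $\{1,\dots,d\}$ of size $d/2$, and $H_j$ consists of the agents that contain $j$. Then $|H_j|=n/2$ and $|H_j\triangle H_l|\ge n/2$. Take the game of Lemma 3.3 with all $\theta_j=1/5$. Every agent lies in half of the sets $H_j$, so averaging their constraints gives $z^*\ge1/2-v(H_1)=0.29$.

A coalition $S$ satisfies $|S\triangle H_j|<n/5$ for at most one $j$. Given $k$ coalitions, choose a set $J$ of $k$ indices that contains all indices arising in this way, and let $\xi$ be the majority vector of $(H_j)_{j\in J}$. By symmetry, $\xi(N)=0$. As $d\to\infty$, the memberships of a random agent in these $k$ sets tend to independent fair coin flips. So $\xi(H_j)/n\to\gamma_k/2$ for $j\in J$, at a rate that does not depend on $J$. The result follows from Lemma 3.3(b) and (3.1). □

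### 3.2 Floors and ceilings for cost shares

For the rest of Section 3, $v$ is supermodular. By Lemma 2.1, we can reach $x^*$ from any $y\in B_v$ by moving at most $z^*$ units of cost. The difficulty is that this amount could be concentrated on a few unknown agents, and searching for them is what introduces a factor of $\log n$. We avoid the search by computing in advance an approximate range for each agent's share.

Fix an integer $K\ge2$. The *$K$-floor* $a$ and the *$K$-ceiling* $b$ are computed with $O(nK)$ evaluations, as follows.

- Start with $A_1=\dots=A_K=\emptyset$. For $i=1,\dots,n$, let $a_i=\min_r\{v(A_r\cup\{i\})-v(A_r)\}$, and add $i$ to one set $A_r$ that attains the minimum.
- Start with $C_1=\dots=C_K=N$. For $i=1,\dots,n$, let $b_i=\max_r\{v(C_r)-v(C_r\setminus\{i\})\}$, and remove $i$ from one set $C_r$ that attains the maximum.

In scheduling terms, $a_i$ is the marginal cost of job $i$ when the jobs are assigned greedily to $K$ machines. From now on, $A_r$ and $C_r$ denote the final sets. Each agent lies in exactly one $A_r$ and is missing from exactly one $C_r$. By supermodularity, for every $r$,

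$$
v(T\cup\{i\})-v(T)\ge a_i\quad\text{if } A_r\subseteq T,\ i\notin T, \tag{3.2a}
$$

$$
v(T)-v(T\setminus\{i\})\le b_i\quad\text{if } i\in T\subseteq C_r. \tag{3.2b}
$$

First, the total width of these ranges is bounded independently of $n$.

**Lemma 3.5.** *If $x$ is efficient, then $(x-a)^+(N)\le K\,D(x)$ and $(b-x)^+(N)\le K\,D(x)$.*

*Proof.* Let $T=\{i\in A_r:x_i>a_i\}$. For $i\in T$, the number $a_i$ is the marginal cost of $i$ with respect to a superset of $\{j\in T:j<i\}$. Therefore $a(T)\ge v(T)$, and $(x-a)(T)\le e(x,T)\le D(x)$. Summing over $r$ gives the first inequality.

Now let $T=\{i\notin C_r:b_i>x_i\}$. Each $i\in T$ was removed from a subset of $N\setminus\{j\in T:j<i\}$. Therefore $b(T)\le v(N)-v(N\setminus T)$, and $(b-x)(T)\le e(x,N\setminus T)\le D(x)$. Summing over $r$ gives the second inequality. □

Second, a coalition's dissatisfaction stays nearly within $D(x)$ even if we add to it all violations of the floor inside the coalition and all violations of the ceiling outside it.

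**Lemma 3.6.** *If $x$ is efficient, then for all $S\subseteq N$,*

$$
e(x,S)+(a-x)^+(S)+(x-b)^+(N\setminus S)\le\Big(\frac K{K-1}\Big)^2D(x).
$$

*Proof.* Let $f$ be submodular. The functions $T\mapsto f(S\cup T)-f(S)$ and $T\mapsto f(S\setminus T)-f(S)$ are submodular and vanish at $\emptyset$, so they are subadditive on disjoint sets. Applying this to the partitions $(A_r)$ and $(N\setminus C_r)$ gives

$$
\sum_r f(S\cup A_r)\ge(K-1)f(S)+f(N),\qquad\sum_r f(S\cap C_r)\ge(K-1)f(S)+f(\emptyset). \tag{3.3}
$$

Let $x'=\max\{x,a\}$ and $Q=\{i\in S:a_i>x_i\}$. Add the agents of $Q\setminus A_r$ one at a time to $(S\setminus Q)\cup A_r$. By (3.2a),

$$
D(x)\ge e\big(x,(S\setminus Q)\cup A_r\big)\ge e(x,S\cup A_r)+(a-x)(Q\setminus A_r).
$$

Sum over $r$ and apply (3.3) to $f=e(x,\cdot)$. Since $e(x,N)=0$, we obtain $K\,D(x)\ge(K-1)\,e(x',S)$. This holds for every $S$, so $D(x')\le\frac K{K-1}D(x)$.

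Next, let $P=\{i\notin S:x'_i>b_i\}$. Add the agents of $P\cap C_r$ one at a time to $S\cap C_r$. By (3.2b),

$$
D(x')\ge e\big(x',(S\cup P)\cap C_r\big)\ge e(x',S\cap C_r)+(x'-b)(P\cap C_r).
$$

Sum over $r$ and apply (3.3) to $f=e(x',\cdot)$. Since $e(x',\emptyset)=0$, we obtain

$$
K\,D(x')\ge(K-1)\big(e(x',S)+(x'-b)^+(N\setminus S)\big).
$$

The lemma follows, because $x'\ge x$ and $e(x',S)=e(x,S)+(a-x)^+(S)$. □

The floor also gives a rough estimate of $z^*$ without any oracle call.

**Lemma 3.7.** *Let $a$ be the 2-floor and $M=2(v(N)-a(N))$. Then $z^*\le M\le4z^*$.*

*Proof.* Since $a(N)=v(A_1)+v(A_2)$, we have $M/2=e(x^*,A_1)+e(x^*,A_2)\le2z^*$. By (3.2a) and supermodularity, for every $S$,

$$
a(N)+a(S)\le v(S\cup A_1)+v(S\cup A_2)\le v(N)+v(S).
$$

So $0\le D(a)\le M/2$. Adding $M/2$ to one entry of $a$ gives an efficient allocation whose maximum dissatisfaction is at most $M$. □

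### 3.3 Approximation by revising a cost allocation

Our algorithm starts from $y\in B_v$ and distributes $M$ units of rebates and $M$ units of surcharges. After each objection, rebates move toward the agents who objected, and surcharges move toward those who did not.

A small $K$ gives a narrow range but a large error in Lemma 3.6, and a large $K$ does the opposite. We therefore use $K=4,16,64,\dots$ simultaneously. Wider ranges receive less initial weight, but their weights react faster. Each budget is managed by the following procedure.

**Algorithm 3.8** (Distributing a budget).

*Input:* a budget $M>0$; positive integers $k,s,L$ with $L<s$; capacities $c^1,\dots,c^L\in\mathbb R^N_{>0}$.

*Output:* in each round $j=1,\dots,k$, a vector $p^j\ge0$ with $p^j(N)=M$.

1. Set $w_{i\ell}=8^{-\ell}c_i^\ell$ for $i\in N$ and $\ell=1,\dots,L$.
2. For $j=1,\dots,k$:
   - Output $p^j$, with $p^j_i$ proportional to $\sum_\ell\ell\,w_{i\ell}$.
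   - Receive a set $T_j\subseteq N$. Let $g_j$ be $p^j(T_j)/M$, rounded up to a multiple of $1/k$.
   - Multiply each $w_{i\ell}$ by $1+\frac\ell s(\mathbf 1[i\in T_j]-g_j)$.

Apart from the rounding, which keeps encoding lengths polynomial, this is ML-Prod with learning rates $\ell/s$. We prove the form of its guarantee that we need.

**Lemma 3.9.** *Let $W=\sum_\ell8^{-\ell}c^\ell(N)$. If $0\le q^\ell\le c^\ell$ for all $\ell$ and $\sum_\ell q^\ell(N)\le M$, then*

$$
\sum_{j=1}^kp^j(T_j)\ \ge\ \sum_{j=1}^k\sum_{\ell=1}^L\Big(1-\frac\ell s\Big)q^\ell(T_j)-s\Big(M\ln8+\frac W2\Big)-M .
$$

*Proof.* The weights stay positive, since $\ell<s$ and $g_j\in[0,1]$. In round $j$, their sum changes by a positive multiple of $p^j(T_j)/M-g_j\le0$. So the final weights $w'_{i\ell}$ sum to at most $W$.

Fix $i$ and $\ell$ with $q_i^\ell>0$. Let $\eta=\ell/s$, $n_i=|\{j:i\in T_j\}|$ and $G=\sum_jg_j$. Bernoulli's inequality gives $(1-\eta)^g\le1-\eta g$ for $g\in[0,1]$, and also $(1-\eta)^{-(1-\eta)}\le1+\eta$. Hence, for $Y\in\{0,1\}$,

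$$
1+\eta(Y-g)\ge(1+\eta Y)(1-\eta g)\ge(1-\eta)^{g-(1-\eta)Y}.
$$

Multiplying over all rounds yields $w'_{i\ell}\ge8^{-\ell}q_i^\ell\,(1-\eta)^{G-(1-\eta)n_i}$. Taking logarithms and using $\ln u\le u/2$, we get

$$
\big((1-\eta)n_i-G\big)\ln\frac1{1-\eta}\le\ell\ln8+\frac{w'_{i\ell}}{2q_i^\ell}.
$$

The right side is positive and $\ln\frac1{1-\eta}\ge\ell/s$, so

$$
q_i^\ell\big((1-\eta)n_i-G\big)\le s\big(q_i^\ell\ln8+w'_{i\ell}/2\big).
$$

Sum over $i$ and $\ell$, and use $MG\le\sum_jp^j(T_j)+M$. □

**Algorithm 3.10** (Proposals and objections).

*Input:* a supermodular cost cooperative game $(N,v)$; a number of rounds $k$.

*Output:* in each round $j=1,\dots,k$, an efficient allocation $x^j$.

1. Compute a marginal cost vector $y\in B_v$, and $M$ as in Lemma 3.7. If $k\le900$ or $M=0$, propose $y$ in every round and skip the remaining steps.
2. Set $s=\lceil\sqrt k\rceil$ and $L=1+\lceil\log_4s\rceil$, so that $L<s$. For $\ell=1,\dots,L$, compute the $4^\ell$-floor $a^\ell$ and the $4^\ell$-ceiling $b^\ell$.
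3. Start two copies of Algorithm 3.8. The first has capacities $c_i^\ell=(y_i-a_i^\ell)^++M/n$ and outputs rebates $p^j$. The second has capacities $\bar c_i^\ell=(b_i^\ell-y_i)^++M/n$ and outputs surcharges $\bar p^j$.
4. In round $j$, propose $x^j=y-p^j+\bar p^j$ and receive a coalition $S_j$. Pass $S_j$ to the first copy and $N\setminus S_j$ to the second.

The algorithm makes $O(n\sqrt k)$ evaluations, all before the first round, and each round takes $O(nL)$ arithmetic operations. Its guarantee requires no assumption on how the coalitions are chosen.

**Theorem 3.11.** *Suppose $(N,v)$ is a supermodular cost cooperative game. For any coalitions $S_1,\dots,S_k$, each of which may depend on the current and earlier proposals, Algorithm 3.10 satisfies*

$$
\frac1k\sum_{j=1}^ke(x^j,S_j)\le\Big(1+\frac{30}{\sqrt k}\Big)z^*.
$$

*Proof.* If $k\le900$, the claim follows from $D(y)\le2z^*$. The same is true if $M=0$, since then $z^*=0$. So assume that $k>900$ and $M>0$.

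We first express $x^*$ in terms of rebates and surcharges. Let $\delta=(y-x^*)^+(N)$, so that $\delta\le z^*\le M$, and define

$$
d_i=(y_i-x^*_i)^++\frac{M-\delta}n,\qquad\bar d_i=(x_i^*-y_i)^++\frac{M-\delta}n .
$$

Then $x^*=y-d+\bar d$ and $d(N)=\bar d(N)=M$. For every $S$,

$$
e(x^j,S)=e(y,S)+M-p^j(S)-\bar p^j(N\setminus S), \tag{3.4a}
$$

$$
e(x^*,S)=e(y,S)+M-d(S)-\bar d(N\setminus S). \tag{3.4b}
$$

Next, we split $d$ into layers that fit the capacities. Let $u^0=d$, and for $\ell=1,\dots,L$ let $q^\ell=\min\{u^{\ell-1},c^\ell\}$ and $u^\ell=u^{\ell-1}-q^\ell$. Define $\bar q^\ell$ and $\bar u^\ell$ in the same way from $\bar d$ and $\bar c^\ell$. For $\ell\ge1$,

$$
u^\ell\le(d-c^\ell)^+\le(a^\ell-x^*)^+,\qquad\bar u^\ell\le(\bar d-\bar c^\ell)^+\le(x^*-b^\ell)^+. \tag{3.5}
$$

Let $\lambda_0=\dots=\lambda_{L-1}=1/s$ and $\lambda_L=1-L/s$. These numbers are nonnegative and sum to 1. Summation by parts gives

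$$
\sum_{\ell=1}^L\Big(1-\frac\ell s\Big)q^\ell=d-\sum_{\ell=0}^L\lambda_\ell u^\ell, \tag{3.6}
$$

and likewise for the surcharges.

By Lemmas 2.1, 3.5 and 3.7, each copy of Algorithm 3.8 has

$$
W\le\sum_{\ell\ge1}8^{-\ell}(2\cdot4^\ell z^*+M)=2z^*+M/7\le3z^*.
$$

So the error term in Lemma 3.9 is at most $(10s+4)z^*$. Applying that lemma to both copies, and using (3.4) and (3.6), we obtain

$$
\sum_{j=1}^ke(x^j,S_j)\le\sum_{j=1}^k\sum_{\ell=0}^L\lambda_\ell\Big[e(x^*,S_j)+u^\ell(S_j)+\bar u^\ell(N\setminus S_j)\Big]+(20s+8)z^*.
$$

For $\ell=0$, the bracket equals $e(y,S_j)+M\le6z^*$ by (3.4b). For $\ell\ge1$, it is at most $(1+4^{1-\ell})z^*$ by (3.5) and Lemma 3.6, since $(K/(K-1))^2\le1+4/K$ for $K\ge4$. As $4^{1-L}\le1/s$, each inner sum is at most

$$
\Big(1+\frac5s+\frac1s\sum_{\ell\ge1}4^{1-\ell}+\frac1s\Big)z^*\le\Big(1+\frac8s\Big)z^*.
$$

Finally, $8/s+(20s+8)/k\le28/\sqrt k+28/k\le30/\sqrt k$. □

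Letting an oracle choose the coalitions gives our main result.

**Theorem 3.12.** *Suppose $(N,v)$ is a supermodular cost cooperative game with a $\rho$-approximate objection oracle. With $k$ oracle calls and $O(n\sqrt k+k)$ evaluations, one can deterministically compute a feasible solution $(x,z)$ of [LC] with $z\le\rho(1+30/\sqrt k)z^*$. In particular, $x$ lies in the $\rho(1+30/\sqrt k)$-approximate least core.*

*Proof.* Let $S_j$ be the oracle's answer to $x^j$. Set $x=\frac1k\sum_jx^j$ and $z=\frac\rho k\sum_je(x^j,S_j)$. Then $x$ is efficient, and by convexity $D(x)\le\frac1k\sum_jD(x^j)\le z$. The bound on $z$ follows from Theorem 3.11. □

## 4 A broader class of costs that requires more objections

Call $v$ *min-additive* if it is the pointwise minimum of finitely many nonnegative additive functions. Every nonnegative supermodular cost function is min-additive, being the minimum of its marginal cost vectors. So are the optimal costs of $P\,|\,|\sum w_jC_j$ and $1\,|\,r_j\,|\sum C_j$, which Schulz and Uhan (2009) note are not supermodular: in both problems, a schedule for a coalition extends to a schedule for all jobs.

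For a min-additive game, an additive function that attains the minimum at $N$ lies in $B_v$, and Lemma 2.1 still applies. Given $y\in B_v$, one exact oracle call yields $M=D(y)\in[z^*,2z^*]$. Now replace Algorithm 3.8 by the exponential weights algorithm, which guarantees

$$
\sum_jp^j(T_j)\ge\sum_jd(T_j)-M\sqrt{(k/2)\ln n}
$$

for all $d\ge0$ with $d(N)=M$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). By (3.4) and the proof of Theorem 3.12, $k$ further calls achieve the factor $1+\sqrt{8\ln n/k}$. For this class, the logarithm is necessary.

**Theorem 4.1.** *Let $n$ be sufficiently large, let $r=\lfloor\frac18\log_2n\rfloor$, and let $m$ be an odd positive integer with $rm\le n^{1/30}$. No algorithm that makes fewer than $rm$ calls to the exact objection oracle and at most $\exp(n^{1/5})$ evaluations achieves the factor $1+1/(6\sqrt m)$ on min-additive games with $n$ agents. This holds even if the uniform efficient allocation is promised to lie in $B_v$.*

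*Proof.* We apply Lemma 3.2 with $k=rm$ and

$$
v_0(S)=\frac{(|S|-\lceil\tau n\rceil)^+}n,\qquad\phi_j(S,H)=\frac{n^{1/4}|S\setminus H|+j\tau|S|}n,\qquad h_j=(v_0-\phi_j)^+.
$$

If $h_j(S,H)>0$, then $|S|>\tau n$ and $|S\setminus H|<n^{-1/4}|S|$. This gives (i) by Hoeffding's inequality, and it gives (ii) because $\tau|S|/n>\tau^2$. Condition (iii) is immediate, and (iv) holds with $Z=v_0(N)/2-k\tau=1/2-O(k\tau)$.

The function $v_0$ is the minimum of $|S\setminus T|/n$ over all $T$ of size $\lceil\tau n\rceil$, and each $\phi_j(\cdot,H)$ is additive. So $v$ and $v'$ are min-additive. With probability $1-o(1)$ they agree with $v_0$ at $N$. In that case the uniform allocation, which lies in $B_{v_0}$, also lies in $B_v$ and $B_{v'}$.

It remains to bound the least core value of $v$. Divide $H_1,\dots,H_k$ into $r$ groups of $m$ sets. Let $R$ consist of the agents that lie in fewer than half of the sets of every group. Each agent satisfies

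$$
\Pr[i\in R]=2^{-r}\ge n^{-1/8},\qquad\Pr[i\in H_j\mid i\in R]=\frac{1-\gamma_m}2 .
$$

With probability $1-o(1)$, the sizes of $R$, $H_j$ and $R\cap H_j$ are all within $n^{3/4}$ of their means. Then $|R|\ge n^{7/8}/2$ and $|R\cap H_j|/|R|\le(1-\gamma_m)/2+O(\tau)$.

Let $x$ divide $1/3$ equally among $R$, and the remaining $v_0(N)-1/3$ equally among all agents. Then $0\le x_i\le n^{-3/4}$ for all $i$. Hence, for all $S$ and $j$,

$$
x(S)-v_0(S)\le\frac13+O(\tau),\qquad x(S)-\phi_j(S,H_j)\le x(H_j)\le\frac12-\frac{\gamma_m}6+O(\tau).
$$

Since $\gamma_m\le1$, the least core value of $v$ is at most $1/2-\gamma_m/6+O(\tau)$. We have $\gamma_m/6\ge1/(11\sqrt m)$ and $k\tau=o(1/\sqrt m)$. So this bound, multiplied by $1+1/(6\sqrt m)$, is less than $Z-\tau^2$ for large $n$. □

For fixed $\epsilon\le1/6$, take $m$ to be the largest odd integer not exceeding $1/(36\epsilon^2)$. Theorem 4.1 then shows that, under its limit on evaluations, the factor $1+\epsilon$ requires $\Omega(\epsilon^{-2}\log n)$ objections.

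## 5 Linearly many evaluations and submodular profits

When only evaluations are available, we can generate the objections ourselves. Let $f$ be submodular with $f(\emptyset),f(N)\ge0$. Using $O(n)$ evaluations, the deterministic double greedy algorithm of Buchbinder et al. (2015) finds a set of value at least $\frac13\max f$, and the randomized version finds a set of expected value at least $\frac12\max f$. (These results are stated for nonnegative $f$, but their proofs use nonnegativity only at $\emptyset$ and $N$.)

**Corollary 5.1.** *Suppose $(N,v)$ is a supermodular cost cooperative game and $0<\epsilon\le1/2$. A feasible solution $(x,z)$ of [LC] can be computed*

- *(a) with $z\le(3+\epsilon)z^*$, deterministically, using $O(n\epsilon^{-2})$ evaluations;*
- *(b) with $z\le(2+\epsilon)z^*$, with probability at least $1-\epsilon$, using $O(n\epsilon^{-3}\log(1/\epsilon))$ evaluations.*

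*Proof.* Apply Theorem 3.12 with $k=O(\epsilon^{-2})$, running double greedy on $f=e(x^j,\cdot)$. This gives (a). For (b), Markov's inequality applied to $D(x^j)-e(x^j,S)$ shows that one randomized run gives a $(2+\epsilon/2)$-approximate objection with probability $\Omega(\epsilon)$. The best of $O(\epsilon^{-1}\log(k/\epsilon))$ independent runs therefore fails with probability at most $\epsilon/k$. □

The factors in Corollary 5.1 are also available through the ellipsoid method; the factor 3 appears in Schulz and Uhan (2013). The improvement is that the number of evaluations is linear in $n$ and does not depend on the magnitude of the costs.

Sections 2, 3.2 and 3.3 never use the nonnegativity of $v$. Their results therefore hold for games with submodular profits, by changing the signs of $v$ and $x$. For example, in a *matroid profit game*, a coalition earns the maximum weight of an independent set that it contains. An evaluation takes one run of the matroid greedy algorithm, and so does an exact objection (Schulz and Uhan 2009, proof of Theorem 5.1). So $O(n/\epsilon+1/\epsilon^2)$ greedy runs approximate both the least core value and the least core of these games within $1+\epsilon$.

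## 6 Conclusion

We showed that $O(1/\epsilon^2)$ exact objections suffice to approximate the least core value and the least core of a supermodular cost cooperative game within $1+\epsilon$. This many are necessary when $n$ is large and at most $\exp(n^{1/5})$ evaluations are allowed. The same order governs the number of coalitions needed to certify the value. For min-additive costs, an additional factor of $\log n$ in the number of objections is unavoidable.

Several questions remain open. The constants in Theorems 3.1 and 3.12 are far apart, and Theorem 3.12 improves on a single call only when $k>900$; it would be interesting to know the best factor for two or three objections. Our lower bounds concern exact oracles and require $n\ge k^{30}$, so they do not settle the trade-off for approximate oracles or for $k$ comparable to $n$. Finally, the games in Theorem 4.1 do not come from scheduling, and we do not know whether a bounded number of objections suffices for the scheduling games whose costs are not supermodular.

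## A Supplement: proof of Lemma 3.2

For $x\in\mathbb R^N$ and $H\subseteq N$, define

$$
G_j(x,H)=\max_{S\ne\emptyset,N}\{x(S)-v_0(S)+h_j(S,H)\}.
$$

The bounded differences inequality (McDiarmid 1989) states that if a function of $n$ independent variables changes by at most $c$ when one variable changes, then it deviates from its mean by $t$ or more with probability at most $2\exp(-2t^2/(nc^2))$. By (iii), for fixed $x$ and uniformly random $H$,

$$
\Pr\big[\,|G_j(x,H)-\mathbb E\,G_j(x,H)|\ge\tau^2/3\,\big]\le2\exp\big(-\tfrac29n^{1/4}\big). \tag{A.1}
$$

Fix the random bits of the algorithm. By stopping it if necessary, we may assume that it respects its query limits on every sequence of answers. For $j\ge1$, let

$$
v_j(S)=v_0(S)-\max_{l\le j}h_l(S,H_l).
$$

Consider a *simulated run*, in which the $j$th oracle call is answered according to $v_j$, and so is every evaluation made after exactly $j$ calls. There are fewer than $k$ calls, so this run is independent of $H_k$. For $j<k$, we say that the pairs $(l,H_l)$ with $l>j$, together with the pair $(k,N\setminus H_k)$, are *later than $j$*. We show that with probability $1-o(1)$, every simulated answer is correct for both $v$ and $v'$.

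First consider an evaluation at a set $S$, made after $j$ calls. This set is determined by $H_1,\dots,H_j$. By (i), except with probability $(k+1)\exp(-n^{1/4})$, we have $h_l(S,H)=0$ for every pair $(l,H)$ later than $j$. In that case $v(S)=v'(S)=v_j(S)$.

Now consider the $j$th oracle call. Its argument $x$ is determined by $H_1,\dots,H_{j-1}$. By (A.1), except with probability $2(k+1)\exp(-\frac29n^{1/4})$, the numbers $G_j(x,H)$ for $H\in\{H_j,\dots,H_k,N\setminus H_k\}$ differ pairwise by less than $\tau^2$.

Assume that this is so, and suppose that $\tilde v\in\{v,v'\}$ differs from $v_j$ at some $S\ne\emptyset,N$. Then $\tilde v(S)=v_0(S)-h_l(S,H)<v_j(S)$ for some pair $(l,H)$ later than $j$, and $h_l(S,H)>0$. By (ii),

$$
x(S)-v_j(S)<x(S)-\tilde v(S)\le G_j(x,H)-\tau^2<G_j(x,H_j)\le\max_{T\ne\emptyset,N}\{x(T)-v_j(T)\}.
$$

Since $\tilde v\le v_j$, the set $S$ is a maximizer in neither game. It follows that $v_j$, $v$ and $v'$ have the same most dissatisfied coalitions at $x$, and the oracle gives the same answer for all three.

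There are at most $\exp(n^{1/5})+k$ queries. By a union bound, with probability $1-o(1)$ the actual runs on $v$ and $v'$ both coincide with the simulated run. With probability $1-o(1)$, we also have $v(N)=v'(N)=v_0(N)$ and $\big||H_k|-n/2\big|\le\tau n$. Applying (iv) to $H_k$ and its complement then gives

$$
G_k(x,H_k)+G_k(x,N\setminus H_k)\ge2Z\quad\text{for every efficient }x. \tag{A.2}
$$

All of these estimates are uniform in the random bits, so they also hold when the bits are drawn at random.

Suppose the algorithm outputs a number. By (A.2), the least core value of $v'$ is at least $Z$. By assumption, with probability $1-o(1)$, the least core value of $v$ multiplied by $\alpha$ is less than $Z$. The common output is then correct for at most one of the two games. So the two success probabilities sum to at most $1+o(1)$, whereas achieving the factor $\alpha$ on $\mathcal C$ would make each of them at least $2/3-o(1)$.

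Suppose instead that the algorithm outputs an allocation. The simulated output $x$ is independent of $H_k$. If it is efficient, then (A.1) and (A.2) give $G_k(x,H_k)\ge Z-\tau^2$ with probability $1-o(1)$. The maximum dissatisfaction of $x$ in $v$ is then at least $Z-\tau^2$, so $x$ is not in the $\alpha$-approximate least core of $v$. The algorithm therefore succeeds on $v$ with probability $o(1)$, and again it does not achieve the factor $\alpha$ on $\mathcal C$. □
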